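# Effect of the Non-Forgetting Constraint on the Capacity of Continual Learning: A Square-Root Law and a Second Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Mirhosseini's spherical model of continual learning, each task is a geodesic ball, each learning step is a channel with a KL budget, and the capacity is the largest mutual information between the task optima and the learned parameters. We ask how much of the budget is lost because the learner may not forget. For balls of angular radius $r$, put $M=1/\cos^2r$. Any $T<M$ tasks can be learned, but the loss can be made zero if and only if $T\le\pi/(4\arcsin\frac1{2\sqrt M})-\frac12\approx\frac\pi2\sqrt M$. Further transitions follow near $\frac{3\pi}2\sqrt M,\frac{5\pi}2\sqrt M,\dots$. We also find the capacity to leading order at all budgets above the minimal ones. As $T\to\infty$ with $T\le M-1$, the capacity per dimension is asymptotic to
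$$S+\tfrac12\log\cosh\big(2\sqrt M-2\sqrt{M-T}\big),$$
where $S$ is the budget in excess of the minimum. Thus a fully loaded learner needs a budget of $T/2$ nats per dimension, of which only $\sqrt T$ carry information about the tasks. For finite $T$ and arbitrary radii, we obtain exact formulas in the limits of minimal and of large budgets.

## I. Introduction

A continual learner that does not forget must keep its parameter in the intersection of the acceptable regions of all past tasks [1]. Mirhosseini [2] made this picture quantitative on a high-dimensional sphere. There the acceptable regions are geodesic balls, and the parameter $\boldsymbol W_t$ learned after task $t$ is drawn from a channel whose divergence from the uniform measure is at most $\rho_t$. The capacity is the supremum of $I(\boldsymbol\Theta_{1:T};\boldsymbol W_{1:T})$, where the $\boldsymbol\Theta_i$ are the task optima. That paper studies upper bounds on the capacity and gives no lower bound. Other recent information-theoretic work concerns different quantities, such as the task identity carried by a context signal [3] or the memory needed to protect old tasks [4].

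A learner that only has to solve its current task can turn the whole budget $\sum_t\rho_t$ into information, by sampling from a small ball around $\boldsymbol\Theta_t$. A learner that may not forget has to point toward the old optima again at every step, and so it appears bound to repeat itself. This paper asks: *must a non-forgetting learner repeat itself, and how much capacity does the repetition cost?*

Up to about $\frac\pi2$ times the square root of the largest feasible number of tasks, it need not. Its parameters can be asymptotically orthogonal to each other while each one solves all tasks seen so far. Beyond that threshold repetition is forced, and far beyond it the repetition consumes all but a vanishing fraction of the minimal budget.

The closest techniques come from source coding. Decorrelating descriptions by negatively correlated Gaussian noise is the idea behind Gaussian multiple descriptions [5], [6], and Gaussian sequential coding is known to reduce to determinant optimization [7]. We borrow both ideas. Two difficulties are particular to the present model.

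- A channel sees only the preceding parameter, so its noise cannot be correlated freely with earlier noise. We quantify this for arbitrary channels by a dyadic decomposition modeled on Lévy's construction of Brownian motion.
- A learner may overshoot the required overlaps with the optima. We control this by a majorization inequality for triangular matrices, which rests on the positivity of Fejér's kernel.

Section II recalls the model and finds the minimal budgets. Section III reduces learners to Gram matrices. Section IV contains the main results, and the appendices contain the proofs.

*Notations:* Vectors are bold italic and matrices are bold roman. Logarithms are natural unless a base is shown. We write $\succeq$ for the positive semidefinite order and $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ for the operator and Frobenius norms. Functions of a symmetric matrix act on its eigenvalues. We abbreviate $\boldsymbol\Theta=\boldsymbol\Theta_{1:T}$, $\boldsymbol W=\boldsymbol W_{1:T}$ and $\gamma=\mathcal N(\boldsymbol 0,\mathbf I_d/d)$.

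## II. Spherical Model and Minimal Budgets

We use the model of [2]. Parents form a Poisson process of fixed intensity on the sphere of radius $\sqrt d$ in $\mathbb R^d$. Each has a Poisson number of von Mises–Fisher offspring, with fixed mean number and arbitrary concentration. The optima $\boldsymbol\Theta_1,\dots,\boldsymbol\Theta_T$ are sampled uniformly without replacement from the offspring.

We rescale to the unit sphere, with uniform probability measure $\sigma$. Task $i$ has a fixed angular radius $r_i\in(0,\pi/2)$. With $c_i=\cos r_i$, the feasible set is
$$\mathcal K_t=\{\boldsymbol w:\|\boldsymbol w\|=1,\ \langle\boldsymbol w,\boldsymbol\Theta_i\rangle\ge c_i\text{ for all }i\le t\}.$$
A learner starts from $\boldsymbol W_0\sim\sigma$ and draws $\boldsymbol W_t\sim Q_t(\cdot\mid\boldsymbol W_{t-1},\mathcal K_{t-1},\boldsymbol\Theta_t)$. Write the budgets as $\rho_t=dR_t$. The learner is *admissible* if, for every $t$,
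$$D(Q_t\|\sigma)\le dR_t\ \text{ for every input},\qquad\mathbb P[\boldsymbol W_t\in\mathcal K_t]\ge1-\delta .$$
Let $C_T(R,\delta,d)$ be the supremum of $I(\boldsymbol\Theta;\boldsymbol W)$ over admissible learners. The capacity per dimension is
$$C(R):=\lim_{\delta\downarrow0}\limsup_{d\to\infty}\frac1dC_T(R,\delta,d).$$
All our results also hold with $\liminf$ in place of $\limsup$. We will repeatedly use
$$I(\boldsymbol\Theta;\boldsymbol W)=\mathbb E\,D(P_{\boldsymbol W|\boldsymbol\Theta}\|\sigma^{\otimes T})-D(P_{\boldsymbol W}\|\sigma^{\otimes T}).\tag{1}$$
By the chain rule and convexity, the first term is at most $d\sum_tR_t$.

**Lemma 1.** *Replacing the optima by independent uniform points changes the success probabilities by $o(1)$ and $I(\boldsymbol\Theta;\boldsymbol W)$ by $o(d)$, uniformly over learners obeying the budgets.*

From now on the optima are therefore independent and uniform.

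**Lemma 2.** *Let $\boldsymbol V_1,\dots,\boldsymbol V_n$ be random unit vectors, and let $\boldsymbol m_1,\dots,\boldsymbol m_n$ be square-integrable vectors measurable with respect to a sigma-field $\mathcal F$. Put $N_{tu}=\mathbb E\langle\boldsymbol V_t-\boldsymbol m_t,\boldsymbol V_u-\boldsymbol m_u\rangle$. Then*
$$\mathbb E\,D(P_{\boldsymbol V_{1:n}|\mathcal F}\|\sigma^{\otimes n})\ge-\frac d2\log\det(\mathbf N+\mathbf I/d).$$

Define
$$s_t=\sum_{i\le t}c_i^2,\qquad R_t^*=-\tfrac12\log(1-s_t).$$

**Proposition 1.** *As $d\to\infty$, $\mathbb P[\mathcal K_T\ne\emptyset]$ tends to $1$ if $s_T<1$ and to $0$ if $s_T>1$. Suppose $s_T<1$. If $R_t>R_t^*$ for all $t$, admissible learners exist for every $\delta>0$ and all large $d$. If $R_t<R_t^*$ for some $t$, none exists for small $\delta$ and large $d$.*

*Proof.* See Appendix A for all three statements. ∎

We henceforth assume $s_T<1$ and $R_t>R_t^*$ for all $t$, and call
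$$S=\sum_{t=1}^T(R_t-R_t^*)$$
the *surplus*. For equal radii we write $c_i^2=1/M$, so that $s_T<1$ means $T<M$. This elementary threshold sharpens the sufficient condition in [2, Theorem 1].

## III. Learners as Gram Matrices

A learner has overlaps $A_{ti}=\mathbb E\langle\boldsymbol W_t,\boldsymbol\Theta_i\rangle$ and a Gram matrix $G_{tu}=\mathbb E\langle\boldsymbol W_t,\boldsymbol W_u\rangle$. Accordingly, let $\mathcal G$ be the set of pairs of $T\times T$ matrices $(\mathbf A,\mathbf G)$ with
$$A_{ti}\ge c_i\ \ (i\le t),\qquad A_{ti}=0\ \ (i>t),\qquad G_{tt}=1,\qquad\mathbf G\succeq\mathbf A\mathbf A^\top.$$
This set is compact. It is convex because $\mathbf A\mapsto\mathbf A\mathbf A^\top$ is matrix convex.

For $1\le m\le T$, let $2^{j(m)}$ be the largest power of two dividing $T+1-m$, and put
$$\mathcal I_m=\{1\le t\le T:|t-m|<2^{j(m)}\}.$$

**Proposition 2.**

*(a) If $(\mathbf A,\mathbf G)\in\mathcal G$ and $\mathbf G\succeq\mathbf A\mathbf A^\top+\operatorname{diag}(e^{-2R_t})$, then $C(R)\ge\sum_tR_t+\frac12\log\det\mathbf G$.*

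*(b) There are $(\mathbf A,\mathbf G)\in\mathcal G$ and a matrix $\mathbf F$ with positive diagonal such that $C(R)\le\sum_tR_t+\frac12\log\det\mathbf G$ and*
$$\mathbf G\succeq\mathbf A\mathbf A^\top+\mathbf F\mathbf F^\top,\qquad\prod_mF_{mm}\ge e^{-\sum_tR_t},\qquad F_{tm}=0\ \text{ for }t\notin\mathcal I_m.$$

*Proof.* See Appendix B. ∎

## IV. Capacity and the Price of Not Forgetting

### A. Capacity for a Fixed Number of Tasks

Let $(\mathbf A_0)_{ti}=c_i\mathbf 1\{i\le t\}$ and $\mathbf D=\operatorname{diag}(1-s_t)$. Define
$$\mathbf J=\mathbf D^{-1/2}\mathbf A_0\mathbf A_0^\top\mathbf D^{-1/2}=\left(\frac{s_{\min(t,u)}}{\sqrt{(1-s_t)(1-s_u)}}\right)_{t,u},\qquad C_*=\frac12\log\det(\mathbf I+\mathbf J).$$

**Theorem 1.** *For arbitrary radii,*
$$0\le C(R)-S-C_*\le2\sqrt{SC_*}.$$
*In particular, $C(R)\to C_*$ as the budgets decrease to their minimal values. For equal radii and $T\le M-1$, we also have*
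$$C(R)-S-C_*\le2\sqrt{SH\log_2(2T)},\qquad H:=\sum_{t=1}^T\frac1{M-t}\le1+\log T.\tag{2}$$

*Proof.* See Appendix C. ∎

### B. Number of Tasks for Which Non-Forgetting Is Free

The *price of not forgetting* is the part of the budget that is lost however the budgets are chosen:
$$\Delta:=\inf_R\Big\{\sum_tR_t-C(R)\Big\}.$$

**Theorem 2.** *For arbitrary radii,*
$$\Delta=\min_{(\mathbf A,\mathbf G)\in\mathcal G}\Big(-\frac12\log\det\mathbf G\Big),$$
*and $\sum_tR_t-C(R)\to\Delta$ as $\min_tR_t\to\infty$. The price is zero if and only if $\|\mathbf A_0\|_{\rm op}\le1$. For equal radii this condition is*
$$T\le\frac{\pi}{4\arcsin\big(1/(2\sqrt M)\big)}-\frac12.\tag{3}$$
*If $\|\mathbf A_0\|_{\rm op}<1$ and every $R_t$ exceeds $-\frac12\log(1-\|\mathbf A_0\|_{\rm op}^2)$, then $C(R)=\sum_tR_t$ exactly.*

*Proof.* See Appendix D. ∎

*Example 1:* If $\cos r=0.1$, then $99$ tasks can be learned without forgetting. The price is zero for $T\le15$ and positive for $16\le T\le99$.

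*Remark 1.* The bound stated in [2, Theorem 2] would make the price positive for every $T$, but it does not hold as stated. Take $T=1$, $\delta=0$, $\rho_1=-\log\sigma(\mathcal K_1)$ and $\boldsymbol W_1$ uniform on $\mathcal K_1$. The stated bound is $0$, whereas $\boldsymbol W_1\sim\sigma$ and (1) gives $I(\boldsymbol\Theta_1;\boldsymbol W_1)=\rho_1>0$. The data-processing step of that proof uses a set that depends on the optima.

### C. Many Tasks

To evaluate $\Delta$ we need the following comparison. Let $\mathbf L$ be the $\ell\times\ell$ matrix with $L_{ti}=\mathbf 1\{i\le t\}$.

**Lemma 3.** *If $\mathbf B$ is lower triangular and $B_{ti}\ge1$ for $i\le t$, then $\operatorname{tr}g(\mathbf B\mathbf B^\top)\ge\operatorname{tr}g(\mathbf L\mathbf L^\top)$ for every convex nondecreasing $g$.*

*Proof.* See Appendix E. ∎

Put
$$x=2\big(\sqrt M-\sqrt{M-T}\big),\qquad\mu_k(x)=\frac{4x^2}{(2k-1)^2\pi^2},\qquad\psi(\mu)=\begin{cases}\mu,&\mu\le1,\\1+\log\mu,&\mu>1.\end{cases}$$

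**Theorem 3.** *Let the radii be equal and let $T\to\infty$. Uniformly over $M\ge T+1$ and all budgets $R_t>R_t^*$,*
$$C(R)=(1+o(1))\Big(S+\frac12\log\cosh x\Big),\tag{4}$$
$$\sum_tR_t^*-\Delta=\frac{1+o(1)}2\sum_{k\ge1}\psi(\mu_k(x)).\tag{5}$$
*If $T/\sqrt M\to y<\infty$, then*
$$\Delta\to\frac12\sum_{k:\ \mu_k(y)>1}\big(\mu_k(y)-1-\log\mu_k(y)\big).\tag{6}$$
*If $T/\sqrt M\to\infty$, then*
$$C_*\sim\sqrt M-\sqrt{M-T},\qquad\Delta=\sum_tR_t^*-\Big(\frac4\pi+o(1)\Big)\big(\sqrt M-\sqrt{M-T}\big).\tag{7}$$

*Proof.* See Appendix F. ∎

The limit (6) gains a new term, and fails to be analytic, at each $y=(k-\frac12)\pi$. The first of these transitions is (3).

*Example 2 (Full load):* Let $M=T+1$. The minimal total budget is $\sum_tR_t^*\sim T/2$, while $C_*\sim\sqrt T$. The total budget, which is the bound used in [2, Example 3], is therefore of the wrong order at minimal budgets. At any budgets, $C(R)-S$ lies between $(1+o(1))\sqrt T$ and $(4/\pi+o(1))\sqrt T$, and both constants are approached.

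*Remark 2.* The remainder in (2) is sharp up to the logarithm. Take $M=2T$ and $R_t=R_t^*+\frac12\log2$. Apply Proposition 2(a) to the midpoint of $(\mathbf A_0,\mathbf A_0\mathbf A_0^\top+\mathbf D)$ and a minimizer in Theorem 2. Concavity of $\log\det$ and (7) give $C(R)-S-C_*\ge(2/\pi-1/2+o(1))C_*$, which is of order $\sqrt S$.

## V. Conclusion

The spherical model has two thresholds on the number of tasks. Non-forgetting is possible below $M$, and it is free up to about $\frac\pi2\sqrt M$. We determined the capacity exactly at minimal budgets, its exact deficit at large budgets, and its leading order at all budgets when the tasks are many and have equal radii. Its exact value for fixed $T$ at intermediate budgets remains open. We have also not treated a failure probability that stays positive, or parent intensities so small that tasks share clusters.

## Appendix A: Proofs of Lemmas 1 and 2 and Proposition 1

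*Lemma 1.* The expected number of parents tends to infinity with the area of the sphere of radius $\sqrt d$. Let $n_j$ be the cluster sizes and $n=\sum_jn_j$. Given these sizes, two of the sampled optima share a parent with probability at most
$$\binom T2\frac{\sum_jn_j(n_j-1)}{n(n-1)},$$
which tends to zero in probability by the law of large numbers. So the event $\mathcal E$ that there are $T$ optima with distinct parents has probability $1-o(1)$. This event does not involve locations, so on $\mathcal E$ the optima are independent and, by rotation invariance, uniform.

Couple the two task sequences to agree on $\mathcal E$, and run the learner on both with the same independent randomness. The success probabilities differ by at most $\mathbb P[\mathcal E^c]$. Conditioning on $\mathbf 1_{\mathcal E}$ changes a mutual information by at most $\log2$. By (1), the contribution of $\mathcal E^c$ to either conditional information is at most
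$$\mathbb E\big[\mathbf 1_{\mathcal E^c}D(P_{\boldsymbol W|\boldsymbol\Theta}\|\sigma^{\otimes T})\big].\tag{8}$$
This is at most $\mathbb P[\mathcal E^c]\,d\sum_tR_t=o(d)$. ∎

*Lemma 2.* Let $\chi_1,\dots,\chi_n$ be independent copies of the norm of a $\gamma$-distributed vector, independent of everything else. Then $\mathbb E\chi_t^2=1$, and $a=\mathbb E\chi_t$ satisfies $1-a^2\le1/d$ by the Gaussian Poincaré inequality. Put $\boldsymbol Y_t=\chi_t\boldsymbol V_t$. With $h$ denoting differential entropy, polar decomposition gives
$$\mathbb E\,D(P_{\boldsymbol V_{1:n}|\mathcal F}\|\sigma^{\otimes n})=\mathbb E\,D(P_{\boldsymbol Y_{1:n}|\mathcal F}\|\gamma^{\otimes n})=\frac{nd}2\log\frac{2\pi e}d-h(\boldsymbol Y_{1:n}|\mathcal F).$$
The vectors $\boldsymbol Y_t-a\boldsymbol m_t$ have expected Gram matrix $a^2\mathbf N+(1-a^2)\mathbf I\preceq\mathbf N+\mathbf I/d$. The Gaussian maximum-entropy bound in each of the $d$ coordinates, followed by concavity of $\log\det$, yields
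$$h(\boldsymbol Y_{1:n}|\mathcal F)\le\frac d2\log\det\Big(\frac{2\pi e}d(\mathbf N+\mathbf I/d)\Big).\qquad∎$$

*Proposition 1.* The Gram matrix of the optima tends to $\mathbf I$ in probability. Any $\boldsymbol w\in\mathcal K_T$ satisfies
$$s_T\le\Big\langle\boldsymbol w,\sum_ic_i\boldsymbol\Theta_i\Big\rangle\le\sqrt{s_T}+o_P(1),$$
which settles the case $s_T>1$. Conversely, fix $\boldsymbol b\in\mathbb R^T$ with $\|\boldsymbol b\|<1$. With probability tending to one,
$$\text{there is a unit vector }\boldsymbol w\text{ with }\langle\boldsymbol w,\boldsymbol\Theta_i\rangle=b_i\text{ for all }i.\tag{9}$$
Indeed, the least-norm solution has norm tending to $\|\boldsymbol b\|$, and we may add a vector orthogonal to all optima. Taking $b_i=c_i$ settles the case $s_T<1$.

An admissible learner has $A_{ti}\ge c_i-2\delta$ for $i\le t$, and $A_{ti}=0$ for $i>t$ by independence. Lemma 2, applied to $\boldsymbol W_t$ given $\boldsymbol\Theta$ with $\boldsymbol m=\sum_iA_{ti}\boldsymbol\Theta_i$, gives
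$$R_t\ge-\tfrac12\log\Big(1-\sum_iA_{ti}^2+1/d\Big).$$
This rules out $R_t<R_t^*$ for small $\delta$ and large $d$. When all $R_t>R_t^*$, the construction in Appendix B applied to $(\mathbf A_0,\mathbf A_0\mathbf A_0^\top+\mathbf D)$ gives admissible learners. ∎

## Appendix B: Proof of Proposition 2

### A. Achievability

For small $\epsilon>0$, put $\mathbf A'=(1+\epsilon)\mathbf A_0$, $\nu'_t=1-(1+\epsilon)^2s_t>e^{-2R_t}$ and $\mathbf G'=\mathbf A'\mathbf A'^\top+\operatorname{diag}(\nu'_t)$. Mix the given pair with an arbitrarily small multiple of $(\mathbf A',\mathbf G')$. By continuity, it then suffices to achieve the rate $\frac12(\log\det\mathbf G-\sum_t\log\nu_t)$ when
$$\mathbf G=\mathbf A\mathbf A^\top+\mathbf N+\operatorname{diag}(\nu_t),\qquad\mathbf N\succeq0,\qquad A_{ti}>c_i\ (i\le t),\qquad\nu_t>e^{-2R_t}.$$

*Shared randomness.* Partition the sphere into finitely many cells of positive measure and diameter at most $1/d$. Each cell is a nonatomic standard probability space, and hence is isomorphic to its product with $[0,1]$. So there is a measurable map $\boldsymbol\Theta_1\mapsto(\boldsymbol\Theta'_1,U)$ such that $\boldsymbol\Theta_1'\sim\sigma$, $U$ is an independent uniform variable, and $\|\boldsymbol\Theta_1'-\boldsymbol\Theta_1\|\le1/d$. In effect, $U$ consists of the fine digits of the first optimum. Set $\boldsymbol\Theta_i'=\boldsymbol\Theta_i$ for $i>1$.

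From $U$, generate radii $\chi_i$ as in Lemma 2 and, independently, centered jointly Gaussian vectors $\boldsymbol V_t$ with $\mathbb E\boldsymbol V_t\boldsymbol V_u^\top=N_{tu}\mathbf I_d/d$.

*An ideal learner.* With fresh independent $\boldsymbol g_t\sim\gamma$, let
$$\boldsymbol m_t=\sum_{i\le t}A_{ti}\chi_i\boldsymbol\Theta_i'+\boldsymbol V_t,\qquad\boldsymbol Y_t=\boldsymbol m_t+\sqrt{\nu_t}\,\boldsymbol g_t,\qquad\boldsymbol W_t=\boldsymbol Y_t/\|\boldsymbol Y_t\|.$$
Here $\boldsymbol m_t$ is a function of $\boldsymbol\Theta_{1:t}$, and $\boldsymbol Y_{1:T}\sim\mathcal N(\boldsymbol 0,\mathbf G\otimes\mathbf I_d/d)$. By the law of large numbers, in $L^2$,
$$\|\boldsymbol m_t\|^2\to1-\nu_t,\qquad\|\boldsymbol Y_t\|\to1,\qquad\langle\boldsymbol W_t,\boldsymbol\Theta_i\rangle\to A_{ti}.$$
Thus $\mathbb P[\boldsymbol W_t\in\mathcal K_t]\to1$ and $\mathbb E\|\boldsymbol W_t-\boldsymbol m_t\|^2\to\nu_t$. Normalization maps $\gamma$ to $\sigma$, so data processing gives
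$$D(P_{\boldsymbol W_t|\boldsymbol\Theta}\|\sigma)\le\frac d2\big(\|\boldsymbol m_t\|^2+\nu_t-1-\log\nu_t\big)\tag{10}$$
and $D(P_{\boldsymbol W}\|\sigma^{\otimes T})\le-\frac d2\log\det\mathbf G$.

The $\boldsymbol W_t$ are independent given $\boldsymbol\Theta$. By Lemma 2, the first term of (1) is therefore at least $-\frac d2\sum_t\log\nu_t-o(d)$. The ideal learner thus has the required rate.

*An admissible learner.* We must enforce the budget for every input, and recover the ordered history from the set $\mathcal K_{t-1}$. Call $\boldsymbol\Theta_{1:t}$ *good* if, for every $u\le t$:

- the right side of (10) at time $u$ is at most $dR_u-T^2\log2$;
- each of the first $u$ balls has a boundary point interior to the other $u-1$.

By the limits above and (9), all histories are good with probability $1-o(1)$.

For a good history, $\mathcal K_t$ determines the unordered family of balls. They are exactly the balls of radius below $\pi/2$ that coincide with $\mathcal K_t$ near one of their own boundary points. Let the *tag* at time $t$ be the arrival order of these balls relative to the lexicographic order of their centers, or a special symbol if the history is not good. There are at most $T!+1\le2^{T^2}$ tags.

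For $t>1$, channel $t$ reads the previous tag from the signs of the last $T^2$ coordinates of $\boldsymbol W_{t-1}$. It can then decide whether $\boldsymbol\Theta_{1:t}$ is good, and recover it if so. Each channel samples from the ideal learner if the history is good and from $\sigma$ otherwise, and then overwrites these signs with the new tag. On inputs that arise from no history, it outputs $\sigma$.

Overwriting maps $\sigma$ to $\sigma$ conditioned on a set of measure $2^{-T^2}$. It therefore raises the divergence by at most $T^2\log2$, and the budgets hold. It changes the overlaps by $o_P(1)$ and destroys at most $T^3\log2$ nats of information in total. Finally, as in Lemma 1, changing the learner on histories that are not good loses at most $2\log2$ plus the quantity (8) for the ideal learner. This is $o(d)$ by (10) and Cauchy–Schwarz. ∎

### B. Converse

Take an admissible learner with overlaps $\mathbf A$ and Gram matrix $\mathbf G$. By (1) and Lemma 2 with trivial $\mathcal F$ and $\boldsymbol m_t=\boldsymbol 0$,
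$$I(\boldsymbol\Theta;\boldsymbol W)\le d\sum_tR_t+\frac d2\log\det(\mathbf G+\mathbf I/d).$$

Reveal the $\boldsymbol W_m$ in order of decreasing $j(m)$, breaking ties arbitrarily. Let $\mathcal F_m$ be generated by $\boldsymbol\Theta$ and the parameters revealed before $\boldsymbol W_m$, and put
$$\boldsymbol\xi_m=\boldsymbol W_m-\mathbb E[\boldsymbol W_m|\mathcal F_m],\qquad F_{tm}=\frac{\mathbb E\langle\boldsymbol W_t,\boldsymbol\xi_m\rangle}{(\mathbb E\|\boldsymbol\xi_m\|^2)^{1/2}}.$$
The denominator equals $F_{mm}$. It is positive because $\boldsymbol W$ has a density given $\boldsymbol\Theta$.

For the inner product $\mathbb E\langle\cdot,\cdot\rangle$, the $\boldsymbol\Theta_i$ and the $\boldsymbol\xi_m/F_{mm}$ form an orthonormal family. Bessel's inequality gives $\mathbf G\succeq\mathbf A\mathbf A^\top+\mathbf F\mathbf F^\top$. The chain rule in the revealing order, together with Lemma 2, gives
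$$d\sum_tR_t\ge\sum_m\mathbb E\,D(P_{\boldsymbol W_m|\mathcal F_m}\|\sigma)\ge-\frac d2\sum_m\log(F_{mm}^2+1/d).$$

Given $\boldsymbol\Theta$, the parameters form a Markov chain. Those of the indices $m\pm2^{j(m)}$ that lie in $[1,T]$ have larger $j$, so they are revealed before $m$. No index of $\mathcal I_m$ is revealed before $m$. Hence, given $\mathcal F_m$, the parameter $\boldsymbol W_m$ is independent of every $\boldsymbol W_t$ with $t\notin\mathcal I_m$, and $F_{tm}=0$ for these $t$.

Now choose learners with $\delta\to0$, $d\to\infty$ and $I(\boldsymbol\Theta;\boldsymbol W)/d\to C(R)$. All entries of $\mathbf A,\mathbf G,\mathbf F$ lie in $[-1,1]$. Also $A_{ti}\ge c_i-2\delta$ for $i\le t$, and $A_{ti}=0$ otherwise. Any subsequential limit has the stated properties. ∎

## Appendix C: Proof of Theorem 1

Write $\tilde{\mathbf G}=\mathbf D^{-1/2}\mathbf G\mathbf D^{-1/2}$. Then
$$\sum_tR_t+\tfrac12\log\det\mathbf G=S+\tfrac12\log\det\tilde{\mathbf G}.\tag{11}$$
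Proposition 2(a) with $(\mathbf A_0,\mathbf A_0\mathbf A_0^\top+\mathbf D)$ gives $C(R)\ge S+C_*$.

For the upper bounds, take $\mathbf A,\mathbf G,\mathbf F$ from Proposition 2(b), and put
$$\mathbf P=\mathbf D^{-1/2}\mathbf F,\qquad\mathbf Z=\mathbf I-(\mathbf I+\mathbf J)^{-1}=(\mathbf I+\mathbf J^{-1})^{-1}.$$
The matrix $\mathbf A_0\mathbf A_0^\top$ is the covariance of a random walk. Therefore $\mathbf I+\mathbf J^{-1}$ is positive definite and tridiagonal with nonpositive off-diagonal entries, and its inverse $\mathbf Z$ is entrywise nonnegative. Since $\mathbf A\ge\mathbf A_0\ge0$ entrywise and $\mathbf Z\succeq0$,
$$\operatorname{tr}\mathbf Z\tilde{\mathbf G}\ge\operatorname{tr}\mathbf Z\mathbf J+\operatorname{tr}\mathbf Z\mathbf P\mathbf P^\top.$$
The matrices $\tilde{\mathbf G}$ and $\mathbf I+\mathbf J$ have the same diagonal. The tangent bound for $\log\det$ at $\mathbf I+\mathbf J$ thus gives
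$$\log\det\tilde{\mathbf G}-2C_*\le-\operatorname{tr}\mathbf Z(\tilde{\mathbf G}-\mathbf I-\mathbf J)\le\operatorname{tr}\mathbf Z(\mathbf I-\mathbf P\mathbf P^\top)\le2\operatorname{tr}\mathbf Z(\mathbf I-\mathbf P).$$
The last step is $\operatorname{tr}\mathbf Z(\mathbf I-\mathbf P)(\mathbf I-\mathbf P)^\top\ge0$.

Row $t$ of $\mathbf F$ has squared norm at most $1-s_t$, so $\|\mathbf P\|_F^2\le T$. Also $\prod_mP_{mm}\ge e^{-S}$. Hence
$$\|\mathbf I-\mathbf P\|_F^2\le2\sum_m(1-P_{mm})\le-2\sum_m\log P_{mm}\le2S.$$
Cauchy–Schwarz on the support of $\mathbf I-\mathbf P$ now yields
$$C(R)-S-C_*\le\sqrt{2S\zeta},\qquad\zeta:=\sum_m\sum_{t\in\mathcal I_m}Z_{tm}^2.\tag{12}$$
Since $\zeta\le\operatorname{tr}\mathbf Z^2\le\operatorname{tr}\mathbf Z\le2C_*$, the first claim follows.

Now let the radii be equal, and put $n_t=M-t$. Consider a Gaussian random walk $X_t$ with $X_0=0$ and steps of unit variance, observed at each time $t$ in independent Gaussian noise of variance $n_t$. The vector $(X_t/\sqrt{n_t})_t$ has prior covariance $\mathbf J$ and posterior covariance $\mathbf Z$. So $n_tZ_{tt}$ is at most the variance $p_t$ of $X_t$ given only the first $t$ observations. This variance obeys the Kalman recursion
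$$p_0=0,\qquad\frac1{p_t}=\frac1{p_{t-1}+1}+\frac1{n_t}.$$
If $p_{t-1}\le\sqrt{n_t+1}$, then $1/p_t\ge\sqrt{n_t+1}/n_t\ge1/\sqrt{n_t}$. By induction,
$$Z_{tt}\le(M-t)^{-1/2}.\tag{13}$$

For $t\in\mathcal I_m$ we have $M-t\le2(M-m)$, because $2^{j(m)}\le T+1-m\le M-m$. Thus $Z_{tm}^2\le Z_{tt}Z_{mm}\le\sqrt2/(M-t)$. The intervals $\mathcal I_m$ with a common value of $j(m)$ are disjoint, and there are at most $\log_2(2T)$ values. So $\zeta\le\sqrt2H\log_2(2T)$, and (12) gives (2). ∎

## Appendix D: Proof of Theorem 2

Let $\Delta_0$ be the stated minimum. Proposition 2(b) gives $\sum_tR_t-C(R)\ge\Delta_0$ for all $R$.

Mix a minimizer with $(\mathbf A_0,\mathbf A_0\mathbf A_0^\top+\mathbf D)$, giving the latter weight $\epsilon$. The mixture satisfies $\mathbf G\succeq\mathbf A\mathbf A^\top+\epsilon\mathbf D$, so Proposition 2(a) applies once all budgets are large. Letting $\epsilon\downarrow0$ proves the limit and $\Delta=\Delta_0$.

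By Hadamard's inequality, $\det\mathbf G\le1$ on $\mathcal G$, with equality only for $\mathbf G=\mathbf I$. So $\Delta=0$ exactly when some lower triangular $\mathbf A\ge\mathbf A_0$ has $\|\mathbf A\|_{\rm op}\le1$. The operator norm is monotone in the entries of nonnegative matrices, so this is equivalent to $\|\mathbf A_0\|_{\rm op}\le1$. For equal radii, the singular values recalled in Appendix E give
$$\|\mathbf A_0\|_{\rm op}^{-1}=2\sqrt M\sin\frac\pi{4T+2},$$
which yields (3). The last claim follows from Proposition 2(a) with $(\mathbf A_0,\mathbf I)$. ∎

## Appendix E: Proof of Lemma 3

Let $\omega_k=(2k-1)\pi/(2\ell+1)$ for $1\le k\le\ell$. The classical singular value decomposition of $\mathbf L$, which can be checked by summing the sines and cosines, has singular values $1/(2\sin(\omega_k/2))$ and left and right singular vectors
$$\frac{2\sin(t\omega_k)}{\sqrt{2\ell+1}},\qquad\frac{2\cos((i-\frac12)\omega_k)}{\sqrt{2\ell+1}}.$$
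Its truncation to the $m$ largest singular values is therefore
$$L^{(m)}_{ti}=\frac1{2\ell+1}\sum_{k=1}^m\frac{\sin((2k-1)\alpha_+)+\sin((2k-1)\alpha_-)}{\sin(\omega_k/2)},\qquad\alpha_\pm=\frac{\pi\,(t\pm(i-\frac12))}{2\ell+1}.$$
For $i\le t$ both angles lie in $(0,\pi)$. There,
$$\sum_{k=1}^q\sin((2k-1)\alpha)=\frac{\sin^2(q\alpha)}{\sin\alpha}\ge0.$$
The weights $1/\sin(\omega_k/2)$ are positive and decreasing, so summation by parts gives $L_{ti}^{(m)}\ge0$ for $i\le t$.

Let $\beta_1\ge\beta_2\ge\cdots$ be the singular values of $\mathbf B$. This positivity, von Neumann's trace inequality and Cauchy–Schwarz give
$$\|\mathbf L^{(m)}\|_F^2=\operatorname{tr}\mathbf L^\top\mathbf L^{(m)}\le\operatorname{tr}\mathbf B^\top\mathbf L^{(m)}\le\Big(\sum_{k\le m}\beta_k^2\Big)^{1/2}\|\mathbf L^{(m)}\|_F.$$
Hence the eigenvalues of $\mathbf B\mathbf B^\top$ weakly majorize those of $\mathbf L\mathbf L^\top$, which implies the claim. ∎

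## Appendix F: Proof of Theorem 3

Let $f$ be either $\log(1+\cdot)$ or $\psi$. Both are increasing, concave and $1$-Lipschitz, with $f(0)=0$ and $f'(0)=1$. Put $\Lambda_f(y)=\sum_kf(\mu_k(y))$. For the first choice, Euler's product gives $\Lambda_f(y)=\log\cosh y$.

Since $\sum_k\mu_k(y)=y^2/2$, we have $\Lambda_f(y)\sim y^2/2$ as $y\to0$. Comparing the monotone sum with an integral gives
$$\Lambda_f(y)=\kappa_fy+O(\log(2+y)),\qquad\kappa_f=\frac1\pi\int_0^\infty f(z^{-2})\,dz.\tag{14}$$
The two values of $\kappa_f$ are $1$ and $4/\pi$.

Because $x\ge T/\sqrt M$,
$$\Lambda_f(x)\asymp\min(x,x^2)\ge T^{3/2}/M.$$
Considering $T\le M/2$ and $T>M/2$ separately shows that $H\le2T(1+\log T)/M$. Hence
$$H\log(2T)=o(\Lambda_f(x)).\tag{15}$$

### A. The Spectrum of J

We first show that
$$\operatorname{tr}f(\mathbf J)=(1+o(1))\Lambda_f(x).\tag{16}$$
The $k$th eigenvalue of $\mathbf L\mathbf L^\top/n$ is at least $\mu_k(\ell/\sqrt n)$, and the eigenvalues sum to $\ell(\ell+1)/(2n)$. The numbers $\mu_k(\ell/\sqrt n)$ sum to $\ell^2/(2n)$, and those with $k>\ell$ contribute $O(\ell/n)$. Since $f$ is Lipschitz,
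$$\operatorname{tr}f(\mathbf L\mathbf L^\top/n)=\Lambda_f(\ell/\sqrt n)+O(\ell/n).\tag{17}$$

We split $\{1,\dots,T\}$ into consecutive blocks $\{a+1,\dots,a+\ell\}$, writing $n=M-a$ for each. Every block will have $\ell\le n/2$. The matrix $\mathbf D^{-1/2}\mathbf A_0$ has entries $(M-t)^{-1/2}\mathbf 1\{i\le t\}$. The singular values of each of its diagonal blocks therefore lie between those of $\mathbf L/\sqrt n$ and $\mathbf L/\sqrt{n-\ell}$. By concavity, the sum of $f$ over their squares is
$$(1+O(\ell/n))\operatorname{tr}f(\mathbf L\mathbf L^\top/n).\tag{18}$$

*Case 1: $T\le M^{3/5}$.* Use a single block. Here $x=(1+o(1))T/\sqrt M$, so (17) and (18) give (16).

*Case 2: $T>M^{3/5}$.* Use lengths $\ell=\max(1,\lfloor n^{2/3}/2\rfloor)$, truncating the last block. The number of blocks is
$$K=O\Big(1+\sum_{t\le T}(M-t)^{-2/3}\Big)=O(1+TM^{-2/3}),$$
so $K\log M=o(x)$. Since $\ell^2/n^{3/2}=O(1)$, equations (14) and (17) show that both $\operatorname{tr}f(\mathbf L\mathbf L^\top/n)$ and (18) equal
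$$2\kappa_f\big(\sqrt n-\sqrt{n-\ell}\big)+O(\log M).$$
Their sums over the blocks telescope to
$$\kappa_fx+O(K\log M)=(1+o(1))\Lambda_f(x).\tag{19}$$

Deleting the entries of $\mathbf D^{-1/2}\mathbf A_0$ outside the diagonal blocks is a perturbation of rank at most $K$. The singular values before and after thus interlace with a shift of at most $K$ places, and all of them are at most $M$. So the deletion changes $\operatorname{tr}f(\mathbf J)$ by at most $Kf(M^2)=O(K\log M)$. This proves (16).

With $f=\log(1+\cdot)$, (16) says that $C_*\sim\frac12\log\cosh x$. By (15), the remainder in (2) is $o(\sqrt{SC_*})=o(S+C_*)$, uniformly in $S$. This proves (4).

### B. Lower Bound in (5)

By Theorem 2 and (11),
$$2\Big(\sum_tR_t^*-\Delta\Big)=\max_{\mathcal G}\log\det\tilde{\mathbf G}.$$
Let $\mathbf J_+=\max(\mathbf J,1)$ and $\mathbf J_-=\min(\mathbf J,1)$, both defined spectrally, and let $\mathbf E$ be the diagonal part of $\mathbf J_-$. Take $\tilde{\mathbf G}=\mathbf J_++\mathbf E$. It dominates $\mathbf J$ and has the diagonal of $\mathbf I+\mathbf J$, so $(\mathbf A_0,\mathbf G)\in\mathcal G$.

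We have $\mathbf I-\mathbf J_-\preceq\mathbf J_+^{-1}\preceq\mathbf I$, and $\log(1+z)\ge z-z^2/2$ for $z\ge0$. Therefore
$$\log\det\tilde{\mathbf G}\ge\log\det\mathbf J_++\operatorname{tr}\mathbf J_+^{-1}\mathbf E-\tfrac12\operatorname{tr}\mathbf E^2\ge\operatorname{tr}\psi(\mathbf J)-\tfrac32\operatorname{tr}\mathbf E^2.$$
Since $\mathbf J_-\preceq2\mathbf Z$, (13) gives $\operatorname{tr}\mathbf E^2\le4H$. By (15) and (16), the maximum is at least $(1-o(1))\Lambda_\psi(x)$.

### C. Upper Bound in (5)

Let $(\mathbf A,\mathbf G)\in\mathcal G$, and use the same blocks. Fischer's inequality bounds $\det\tilde{\mathbf G}$ by the product of the determinants of its diagonal blocks $\tilde{\mathbf G}_b$.

Fix a block, and put $\mathbf X=(M/n)\mathbf G_b$. Let $\mathbf B$ be $\sqrt M$ times the corresponding diagonal block of $\mathbf A$. For $t$ in the block, put
$$v_t=\sqrt{M/(na)}\sum_{i\le a}A_{ti},$$
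with $\boldsymbol v=\boldsymbol 0$ if $a=0$. Then $\mathbf B$ satisfies the hypothesis of Lemma 3, $\|\boldsymbol v\|^2\ge\ell a/n$, and by Cauchy–Schwarz
$$\mathbf X\succeq\mathbf B\mathbf B^\top/n+\boldsymbol v\boldsymbol v^\top.$$

The function $\phi(\mu)=\mu-\psi(\mu)$ is convex and nondecreasing, with $\phi(0)=0$. The right side above has the same nonzero eigenvalues as the Gram matrix of the columns of $[\mathbf B/\sqrt n,\ \boldsymbol v]$. Deleting the off-diagonal blocks of that Gram matrix cannot increase a convex trace function. With Lemma 3, this gives
$$\operatorname{tr}\phi(\mathbf X)\ge\operatorname{tr}\phi(\mathbf L\mathbf L^\top/n)+\phi(\ell a/n).$$
Now $\log\mu\le\mu-1-\phi(\mu)$ and $\operatorname{tr}(\mathbf X-\mathbf I)=\ell a/n$. Hence
$$\log\det\mathbf X\le\operatorname{tr}\psi(\mathbf L\mathbf L^\top/n)+\psi(\ell a/n)-\sum_{j=1}^\ell\frac jn.$$
Finally, $\log\det\tilde{\mathbf G}_b=\log\det\mathbf X-\sum_{j\le\ell}\log(1-j/n)$, and $-\log(1-z)\le z+z^2$ for $0\le z\le1/2$. So
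$$\log\det\tilde{\mathbf G}_b\le\operatorname{tr}\psi(\mathbf L\mathbf L^\top/n)+\psi(\ell a/n)+\ell^3/n^2.$$

In Case 1, $a=0$ and $T^3/M^2=o(T^{3/2}/M)$, so (17) bounds this by $(1+o(1))\Lambda_\psi(x)$. In Case 2, the last two terms are $O(\log M)$ per block, and (19) gives the same bound for the sum. This proves (5).

If $T/\sqrt M\to y$, then $x\to y$ and $\sum_tR_t^*\to y^2/4=\frac12\sum_k\mu_k(y)$, so (5) gives (6). If $T/\sqrt M\to\infty$, then (5), (14) and (16) give (7). ∎

## References

[1] J. Knoblauch, H. Husain, and T. Diethe, "Optimal continual learning has perfect memory and is NP-hard," in *Proc. ICML*, 2020.

[2] N. Mirhosseini, "Effect of spherical parameter space on number of non-forgetting tasks and capacity of continual learning," arXiv:2610.17453.

[3] R. Cheng, "Context channel capacity: An information-theoretic framework for understanding catastrophic forgetting," arXiv:2603.07415.

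[4] P. Xu, "Information required to preserve past learning," arXiv:2612.50215.

[5] L. Ozarow, "On a source-coding problem with two channels and three receivers," *Bell Syst. Tech. J.*, vol. 59, 1980.

[6] H. Wang and P. Viswanath, "Vector Gaussian multiple description with individual and central receivers," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[7] N. Ma, Y. Wang, and P. Ishwar, "On delayed sequential coding of correlated sources," arXiv:cs/0701197.
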